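# Characterizing the Voting Rules That Endogenous Transfers Stabilize

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who make a collective decision by voting can often promise one another payments that depend on the winner. Kavner [2026] showed that under the consensus rule such promises always support an individually rational strong Nash equilibrium (IR-SNE), and left existence under other rules open. We settle the question for every resolute rule in that model, in which promises are nonnegative, revocable and not limited by budgets. We first characterize the equilibria of an arbitrary rule, which also corrects the earlier characterization for consensus. We then associate with each rule a digraph on the alternatives, with arcs labeled by agents. An IR-SNE exists for all utilities if and only if this digraph has no cycle with distinct labels. For anonymous rules with $n$ agents, this means that it has no cycle of length at most $n$. When the condition holds and the digraph is given, a linear program of polynomial size yields equilibrium transfers. When it fails, an open set of instances has no strong equilibrium.

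## 1 Introduction

Several freight operators share a rail corridor and must agree on next year's timetable. Before the vote, any operator may offer another a payment that falls due if a particular timetable is adopted. Offers can be withdrawn, and any group of operators can revise its offers and ballots together. Whoever writes the bylaws must choose a voting rule without knowing what the timetables will be worth. Which rules guarantee an agreement that no group wants to reopen?

Kavner [2026] introduced a model of this situation and found one such rule. Under *consensus*, a default is selected unless all agents rank the same alternative first, and an IR-SNE exists for every utility profile. The main theorem of that paper describes the equilibria of this rule. For other anonymous, monotone and resolute (AMR) rules, the paper gives a necessary condition for deviations but does not determine whether equilibria exist.

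We determine all the rules that guarantee an equilibrium. The answer depends on a single feature of the rule: for each agent and each pair of alternatives, whether the first can win while that agent ranks the second above it.

### 1.1 Our Contributions

Throughout, there are $n\ge2$ agents and $m\ge2$ alternatives.

**Equilibria of an arbitrary rule.** Theorem 1 gives necessary and sufficient inequalities for a strong Nash equilibrium under any resolute rule. For consensus they reduce to efficiency and two bounds per agent. These differ from the conditions in Kavner's Theorem 1, which we show by example to be neither necessary nor sufficient. Kavner's existence result is unaffected.

**An exact condition for existence.** Our main result, Theorem 2, shows that a rule has an IR-SNE for all utilities exactly when its *override graph* has no *rainbow cycle*. It assumes neither anonymity nor monotonicity. For such a rule, given its range and graph, equilibrium transfers can be computed in polynomial time.

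**The structure of stable anonymous rules.** When $n\ge m-1$, an anonymous rule guarantees an equilibrium exactly when the alternatives can be ordered so that each wins only if it is unanimously ranked above all earlier ones. The bound on $n$ is sharp. For $m\ge3$ this class includes AMR rules other than consensus.

**Individual instances.** For rules that read only first choices, we determine all equilibrium payoffs of every instance. For anonymous rules of this kind with known vote thresholds, existence can be decided in polynomial time.

### 1.2 Related Work

The model and the solution concept are due to Kavner [2026], building on the side contracts of Jackson and Wilkie [2005] and on bribery in elections [Faliszewski et al., 2009]. Lazrak and Zhang [2023] study outcome-contingent promises for two alternatives under quota rules. They prove that strong equilibria exist when promises cannot be withdrawn without consent. They also give a three-voter majority example with no Nash equilibrium when promises can be withdrawn, and our negative result uses the same mechanism of withdrawal. Grandi et al. [2019] analyze negotiation before binary votes. Liu et al. [2026] use internal transfers to protect efficient play against unilateral deviations.

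Without transfers, conditions that exclude cycles characterize the stability of simple games [Nakamura, 1979], effectivity functions [Keiding, 1985] and game forms [Abdou and Keiding, 2003]. Theorem 2 belongs to this tradition, but here a coalition can also change the preferences, and hence the ballots, of nonmembers.

Our proofs borrow several ideas. Influencing voters through promises that are never paid appears in Dal Bó [2007]. Our equilibrium contracts have the form of the truthful contribution schedules of Bernheim and Whinston [1986]. Our covering argument is in the style of Shapley's [1973] proof of core nonemptiness. Algorithm 1 adapts the stepwise construction in Kavner's algorithm, using an order supplied by the rule in place of the welfare order.

## 2 Preliminaries

**Model.** Let $\mathcal N=\{1,\dots,n\}$ be the agents and $\mathcal A$ the alternatives. Agent $i$ has base utility $u_i:\mathcal A\to\mathbb R_{\ge0}$, and $SW(a)=\sum_i u_i(a)$. A *rule* is any map $f:\mathcal L(\mathcal A)^n\to\mathcal A$ from profiles of strict rankings to alternatives. Let $X$ be its range and $SW^*=\max_{x\in X}SW(x)$. An alternative $x\in X$ is *efficient* if $SW(x)=SW^*$. We write $y(S)=\sum_{i\in S}y_i$ and $r^+=\max\{r,0\}$.

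A rule is *anonymous* if permuting the ballots preserves the winner, and *tops-only* if it depends only on first choices. It is *unanimous* if an alternative ranked first by everyone wins, in which case $X=\mathcal A$. It is *monotone* if raising the winner on a ballot preserves the winner. The *consensus rule* with default $a^*$ elects the common first choice if there is one, and $a^*$ otherwise.

**Contracts.** A contract $c$ specifies an amount $c_{i\to j}(a)\ge0$ that $i$ pays to $j\ne i$ if $a$ wins. Nonnegativity says that nobody can impose a payment on someone else, as Kavner's Lemma 1 also requires. Put
$$\mathrm{out}_i(a)=\sum_{j\neq i} c_{i\to j}(a),\qquad \mathrm{in}_i(a)=\sum_{j\neq i} c_{j\to i}(a),\qquad U_i(a)=u_i(a)+\mathrm{in}_i(a)-\mathrm{out}_i(a).$$
Then $\sum_iU_i(a)=SW(a)$. A contract is *netted* if no agent both pays and receives at the same alternative. Our results hold whether or not netting is imposed: the equilibria we construct are netted, and netting after a deviation changes no utility.

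**Strategic Voting.** Agent $i$ votes *truthfully* by ranking the alternatives according to $U_i$, with ties broken by a fixed order. A *state* $(P,c,S)$ consists of a profile, a contract, and a set $S$ outside which all agents vote truthfully. Its *payoff vector* is $y=(U_i(f(P)))_{i\in\mathcal N}$. The *truthful state* $(P^*,\emptyset,\emptyset)$ has no promises and only truthful votes.

**Definition 1 (Coalitional Deviation).** In a deviation $(P',c',S')$ from $(P,c,S)$, the members of a nonempty coalition $S'$ choose their outgoing promises and ballots freely. All other agents keep their outgoing promises and vote truthfully under the new utilities $U'$. The deviation is *individually rational* (IR) if $U'_i(f(P'))\ge U_i(f(P))$ for all $i\in S'$, with at least one strict inequality.

As is usual for strong equilibria, a member need not change its action (see Appendix A.2).

**Definition 2 (Equilibrium and Stability).** A state is a *strong Nash equilibrium* (SNE) if it admits no IR deviation. An SNE is an *IR-SNE* if it is the truthful state or an IR deviation from it. A rule is *stable* if it has an IR-SNE for every $u$.

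**Example 1.** Take three agents and alternatives $a,b$, with $u_1=(1,0)$, $u_2=(0,1)$ and $u_3=(0,0)$. Under consensus with default $a$, the truthful state is an SNE, as Corollary 1 will confirm. Under majority rule there is no SNE. Payoffs sum to $1$, so some agent $k$ has $y_k>0$. The other two can withdraw their promises, elect an alternative that $k$ values at $0$, and divide at least $1>1-y_k$.

## 3 Main Results

We begin by computing what it costs a coalition to obtain a given ballot from a nonmember. This yields the characterization of equilibria. We then show that a cyclic version of Example 1 is the only obstacle to stability. The last subsection specializes to anonymous and tops-only rules.

### 3.1 The Price of a Ballot and Equilibrium Conditions

For a profile $Q$, let $L_k(Q)$ consist of the winner $f(Q)$ and all alternatives below it on $k$'s ballot. Fix a contract $c$ and a coalition $S$, and let $T=\mathcal N\setminus S$. If $S$ withdraws all its promises, an outsider $k\in T$ is left with utility
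$$w_k^T(a)=u_k(a)-\mathrm{out}_k(a)+\sum_{j\in T\setminus\{k\}}c_{j\to k}(a).$$
Define $\mu_k^T(Q)=\max_{a\in L_k(Q)}w_k^T(a)$.

**Lemma 1 (Price of a Ballot).** *Fix $c$, a nonempty coalition $S$ with complement $T$, and a profile $Q$ with winner $x$. Every deviation by $S$ that produces $Q$ has $U'_k(x)\ge\mu_k^T(Q)$ for all $k\in T$. Conversely, for every $\epsilon>0$, some deviation by $S$ produces $Q$ and has $U'_k(x)\le\mu_k^T(Q)+\epsilon$ for all $k\in T$.*

*Proof sketch.* Promises at losing alternatives are never paid, so the coalition can raise those alternatives for free. It pays only to keep $x$ above the alternatives that must lie below it. Appendix B.1 has the complete proof. ∎

**Theorem 1 (Equilibria of an Arbitrary Rule).** *Fix any rule $f$ and utilities $u$. A state with contract $c$ and payoff vector $y$ is an SNE if and only if*
$$y(S)+\sum_{k\in T}\mu_k^T(Q)\ \ge\ SW(f(Q))\tag{1}$$
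*for every profile $Q$ and every nonempty $S\subseteq\mathcal N$, where $T=\mathcal N\setminus S$.*

*Proof.* By Lemma 1 and budget balance, a deviation by $S$ that produces $Q$ gives its members at most $SW(f(Q))-\sum_{k\in T}\mu_k^T(Q)$ in total. Under (1) this is at most $y(S)$, so the deviation is not IR.

Suppose (1) fails for $S$ and $Q$. For small $\epsilon$, Lemma 1 gives a deviation in which the members' total exceeds $y(S)$. Additional promises among the members at $f(Q)$ divide the excess equally. They affect no outsider's ballot, and every member gains strictly. ∎

Taking $S=\mathcal N$ shows that every SNE has an efficient winner, so $y(\mathcal N)=SW^*$. Taking $T=\{k\}$ then shows that every SNE satisfies
$$y_k\le SW^*-SW(f(Q))+\max_{a\in L_k(Q)}\bigl(u_k(a)-\mathrm{out}_k(a)\bigr)\qquad\text{for all }k,Q.\tag{2}$$

**Corollary 1 (Consensus).** *Under consensus with default $a^*$, a state is an SNE if and only if its winner is efficient and every agent $i$ satisfies*
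$$u_i(a^*)+\mathrm{in}_i(a^*)\ \le\ y_i\ \le\ \max_{a\in\mathcal A}\bigl(u_i(a)-\mathrm{out}_i(a)\bigr).$$

The lower bound is what $i$ obtains by withdrawing its promises and forcing the default. The upper bound is the utility at which the others can buy $i$'s first-place vote. The proof is in Appendix B.2, and Appendix A.1 compares the corollary with Kavner's conditions.

To construct equilibria, we use a condition on payoffs that does not mention contracts.

**Definition 3 (Secure Payoffs).** A vector $y\in\mathbb R^n$ is *secure* if $y(\mathcal N)=SW^*$ and, for every profile $Q$,
$$\sum_{k\in\mathcal N}\min\Bigl\{y_k,\ \max_{a\in L_k(Q)}u_k(a)\Bigr\}\ \ge\ SW(f(Q)).\tag{3}$$

**Lemma 2 (Implementation).** *Every secure vector $y$ is the payoff vector of an IR-SNE. More precisely:*

1. *If $f(P^*)$ is efficient, the truthful state is an SNE with payoff vector $y$.*
2. *Otherwise there is a netted contract $c$ such that $(P,c,\mathcal N)$ is an IR-SNE with payoff vector $y$ whenever $f(P)$ is efficient. It satisfies $U_k(a)\le y_k$ for all $k$ and all $a\in X$, and its nonzero promises can be computed from $y$ in $O(nm)$ operations.*

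*Proof sketch.* At each $a\in X$, agent $k$ gives away $(u_k(a)-y_k)^+$. An outsider then retains at least $\min\{u_k(a),y_k\}$, so (3) implies (1). Individual rationality follows from (3) at $Q=P^*$. Appendix B.1 has the complete proof. ∎

When $X=\mathcal A$, the winner in part 2 is a best alternative for every agent after transfers. Kavner calls this property *full coverage*.

### 3.2 IR-SNE for General Rules

**Definition 4 (Override Graph).** The override graph $G_f$ has vertex set $\mathcal A$. It has an arc $x\to_k a$, labeled by agent $k$, if some profile elects $x$ while $k$ ranks $a$ above $x$. A *rainbow cycle* is a cycle
$$x_1\to_{k_1}x_2\to_{k_2}\cdots\to_{k_{\ell-1}}x_\ell\to_{k_\ell}x_1$$
with distinct alternatives and distinct labels.

The graph has no loops and does not depend on $u$. Under consensus, every arc leaves $a^*$, so there is no cycle. In Example 1, majority rule has the rainbow cycle $a\to_2b\to_1a$.

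**Lemma 3 (Rainbow Cycles Destroy Equilibrium).** *If $G_f$ has a rainbow cycle, there is a utility profile $u^0$ with values in $\{0,1\}$ such that no SNE exists for any $u$ with $\|u-u^0\|_\infty<\delta$, where $\delta=1/(2n(n+1))$.*

*Proof.* Read the indices on the cycle modulo $\ell$. Let $u^0_{k_j}(x_{j+1})=1$ for each $j$, and let all other entries be $0$. Under $u^0$, alternatives on the cycle have welfare $1$ and all others have welfare $0$.

For every agent $k$ there is a profile $Q$ whose winner is on the cycle and for which $u_k^0$ vanishes on $L_k(Q)$. For $k=k_j$, take a profile witnessing $x_j\to_{k_j}x_{j+1}$. For any other agent, take any profile electing $x_1$.

Under $u$, we have $1-n\delta<SW(x_j)\le SW^*<1+n\delta$ for all $j$. In an SNE, (2) would therefore give $y_k<(2n+1)\delta$ for every $k$. Summing yields $1-n\delta<y(\mathcal N)<n(2n+1)\delta$. Hence $1<2n(n+1)\delta=1$, a contradiction. ∎

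For the converse we need a secure vector for arbitrary utilities. For $x\in X$, define
$$M_k(x)=\max\{u_k(a):a\in\mathcal A,\ x\not\to_k a\},\qquad h_x(y)=\sum_k\min\{y_k,M_k(x)\}-SW(x),$$
and let
$$F=\{y\in\mathbb R^n:h_x(y)\ge0\text{ for all }x\in X\}.$$
Since there are no loops, $M_k(x)\ge u_k(x)$. If $f(Q)=x$ and $x\not\to_ka$, then $a\in L_k(Q)$, so $M_k(x)\le\max_{a\in L_k(Q)}u_k(a)$. Hence every $y\in F$ satisfies (3), and in particular $y(\mathcal N)\ge SW^*$. It remains to find a point of $F$ whose sum is exactly $SW^*$. The next lemma, valid for every rule, supplies a candidate.

**Lemma 4 (A Binding Alternative for Each Agent).** *There exist $y\in F$ and $x_1,\dots,x_n\in X$, not necessarily distinct, such that $h_{x_k}(y)=0$ and $y_k\le u_k(x_k)$ for every $k$.*

*Proof sketch.* At each boundary point of $F$, some constraint $x$ binds and some agent $k$ has $y_k\le u_k(x)$. Label the point with every such agent. On a suitable part of the boundary, the Knaster–Kuratowski–Mazurkiewicz lemma gives a point carrying all labels. Appendix B.1 has the complete proof. ∎

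**Theorem 2 (Characterization of Stable Rules).** *For any rule $f$ with $n\ge2$ agents, the following are equivalent:*

1. *An IR-SNE exists for every $u$.*
2. *An SNE exists for every $u$.*
3. *$G_f$ has no rainbow cycle.*

*If $f$ is anonymous, they hold if and only if $G_f$ has no directed cycle of length at most $n$.*

*Proof.* Statement 1 implies statement 2, which implies statement 3 by Lemma 3. Assume statement 3, fix $u$, and take $y,x_1,\dots,x_n$ from Lemma 4. Let $B=\{x_1,\dots,x_n\}$.

We claim that some $b\in B$ satisfies $b\not\to_kx_k$ for every $k$. Otherwise, choose for each $z\in B$ an agent $\kappa(z)$ with $z\to_{\kappa(z)}x_{\kappa(z)}$. The map $z\mapsto x_{\kappa(z)}$ sends the finite set $B$ to itself and has no fixed point, so it has a cycle of length at least two. The arcs of this cycle have distinct heads. Each label $k$ determines its head $x_k$, so the labels are distinct too. This contradicts statement 3.

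For such a $b$, we have $y_k\le u_k(x_k)\le M_k(b)$ for all $k$. Therefore
$$0=h_b(y)=y(\mathcal N)-SW(b).$$
Since $y(\mathcal N)\ge SW^*\ge SW(b)$, we get $y(\mathcal N)=SW^*$. Thus $y$ is secure, and Lemma 2 gives statement 1.

If $f$ is anonymous, an arc present with one label is present with every label. A simple cycle can then be given distinct labels exactly when its length is at most $n$. ∎

The proof and Lemma 2 also show that, under any stable rule, the truthful state is an SNE exactly when its winner is efficient. This extends Kavner's Proposition 2.

The construction is especially simple when the graph has no cycles at all.

**Definition 5 (Ladder Rule).** A rule is a *ladder rule* if the alternatives can be ordered so that each wins only when every agent ranks it above all earlier alternatives. Equivalently, $G_f$ is acyclic.

---

**Algorithm 1: Secure Payoffs for Ladder Rules**

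**Input:** utilities $u$, and the range $X=\{a_1,\dots,a_r\}$ listed in ladder order.

1. Set $y_k\leftarrow u_k(a_1)$ for all $k$.
2. For $t=2,\dots,r$:
   - Set $g\leftarrow(SW(a_t)-y(\mathcal N))^+$.
   - For $k=1,\dots,n$: set $d\leftarrow\min\{g,(u_k(a_t)-y_k)^+\}$, then $y_k\leftarrow y_k+d$ and $g\leftarrow g-d$.
3. Return $y$.

---

**Proposition 1 (Computation).** *Given rational utilities and the range and override graph of a stable rule, a secure vector can be found by a linear program with $O(nm)$ variables and constraints. For a ladder rule with a given order, Algorithm 1 finds one in $O(nm)$ operations.*

*Proof sketch.* The program minimizes $y(\mathcal N)$ over $F$. The algorithm meets the constraints of $F$ one at a time without exceeding the largest welfare seen so far. Appendix B.2 has the complete proof. ∎

Lemma 2 turns the vector into an IR-SNE once we know $f(P^*)$ and a profile with an efficient winner. For a unanimous rule, it suffices that everyone rank the same efficient alternative first.

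### 3.3 Stability Criteria for Anonymous and Tops-Only Rules

**Proposition 2 (Anonymous Rules).** *Every ladder rule is stable. Conversely, let $f$ be anonymous and stable.*

1. *There is a default $a^*$ such that any other alternative wins only if all agents rank it above $a^*$.*
2. *If $n\ge m-1$, then $f$ is a ladder rule.*
3. *If $f$ is tops-only and unanimous, it is a consensus rule.*
4. *If $m\ge3$, then at some profile all agents rank the same alternative above the winner.*

*Proof sketch.* The winner at a profile containing two opposite ballots has an arc to every other alternative, so no arc can enter it. This alternative is the default, and the other claims follow by excluding short cycles. Appendix B.2 has the complete proof. ∎

By part 1, a single agent can force $a^*$ by ranking it first. For $n\ge3$, this excludes every nonconstant positional scoring rule and every Condorcet-consistent rule, with anonymous tie-breaking. None of them elects $a^*$ when the other $n-1$ agents cast identical ballots with $a^*$ last.

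**Example 2 (Stable AMR rules beyond consensus).** Fix an order $a_1,\dots,a_m$, and elect the last $a_t$ that everyone ranks above all of $a_1,\dots,a_{t-1}$. This is an anonymous and unanimous ladder rule. It is monotone because raising the winner keeps it eligible and makes no other alternative newly eligible. For $m\ge3$ it is not a consensus rule, since both $a_1$ and $a_2$ can win without being everyone's first choice.

**Example 3 (The bound $n\ge m-1$ is sharp).** Let $\mathcal A=\{a^*,x_1,\dots,x_{n+1}\}$, with indices modulo $n+1$. Elect $x_j$ if everyone ranks it first. Also elect $x_j$ if every ballot has $x_j$ and $x_{j+1}$ in its first two places and at least one has $x_j$ first. Otherwise elect $a^*$.

Since $n+1\ge3$, at most one $x_j$ qualifies. The rule is anonymous and unanimous. Raising $x_j$ preserves its qualification, and raising $a^*$ cannot create a qualification, so the rule is monotone. Its arcs are those leaving $a^*$ and the arcs $x_j\to x_{j+1}$. The only cycle has length $n+1$, so this AMR rule is stable but is not a ladder rule.

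An unstable rule may still have equilibria on particular instances. For tops-only rules we can identify these instances. Say that $S$ *carries* $x$ if, at some profile electing $x$, all agents who rank $x$ first belong to $S$.

**Proposition 3 (Tops-Only Rules).** *For a tops-only rule and any $u$, the SNE payoff vectors and the IR-SNE payoff vectors coincide. They are exactly the solutions of*
$$y(\mathcal N)=SW^*,\qquad y_k\le\max_a u_k(a)\ \text{ for all }k,\qquad y(S)\ge\sum_{i\in S}u_i(x)\ \text{ whenever }S\text{ carries }x.\tag{4}$$
*Suppose also that the rule is anonymous and that, for each $x\in X$, we are given the least number $q(x)$ of first-place votes with which $x$ can win. Then existence of an IR-SNE is decidable in polynomial time for rational $u$.*

*Proof sketch.* An agent who does not rank the winner first can move it to last place without changing the outcome. Applying (1) to such profiles gives (4), and every solution of (4) is secure. Appendix B.2 has the complete proof. ∎

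Under consensus, every singleton carries $a^*$ and only $\mathcal N$ carries any other alternative. The IR-SNE payoffs are therefore exactly the divisions of $SW^*$ with $u_i(a^*)\le y_i\le\max_a u_i(a)$ for all $i$.

## 4 Discussion

We have identified the resolute rules under which revocable, outcome-contingent promises always support a strong equilibrium. Three limitations suggest further work.

First, the general algorithm takes the override graph as input. Finding the graph from a succinct description of a rule, and testing it for rainbow cycles when the rule is not anonymous, are separate computational problems.

Second, Theorem 1 characterizes equilibrium states for every rule, but we obtain a contract-free description of all equilibrium payoffs only for tops-only rules. We do not know the complexity of deciding existence on a given instance under rules such as Borda.

Finally, Lemma 1 uses both the absence of budgets and the truthful response of outsiders. Caps on promises, or outsiders who vote strategically, could lead to a different class of stable rules.

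# Appendix

## A Comparison with the Earlier Analysis

### A.1 The Characterization for Consensus

Theorem 1 of Kavner [2026] asserts that an IR deviation from the truthful state is an IR-SNE exactly when two conditions hold. The winner $b$ must be efficient and fully covered. In addition, no net receiver $i$ at $b$ may satisfy any of the following:

- **(P1)** Agent $i$ strictly prefers $b$ to all other alternatives after transfers.
- **(P2)** At each of its next-best alternatives, $i$ is a net receiver and some net donor strictly prefers $b$.
- **(P3)** Agent $i$ is a net receiver at each of its next-best alternatives, and a single agent donates at all the *binding* ones. An alternative is binding if all its donors are indifferent between it and $b$.

Both directions need correction.

**Full coverage is not necessary.** Let $\mathcal A=\{a^*,b,x\}$, $u_1=(0,2,3)$ and $u_2=(0,2,0)$. The truthful winner is $a^*$. With no promises, agent 1 can rank $b$ first and elect it, which is an IR deviation. The resulting state is an SNE by Corollary 1, although $U_1(x)>U_1(b)$.

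**The conditions are not sufficient.** Consider the following instance with three agents.

| Alternative | $u$ | Contract $c$ | $U$ | Contract $c'$ | $U'$ |
|---|---|---|---|---|---|
| $a^*$ | $(0,0,0)$ | none | $(0,0,0)$ | none | $(0,0,0)$ |
| $b$ | $(3,3,0)$ | $c_{1\to3}=1$ | $(2,3,1)$ | $c'_{1\to2}=c'_{1\to3}=\frac13$ | $(\frac73,\frac{10}3,\frac13)$ |
| $x$ | $(3,0,0)$ | $c_{1\to3}=1$ | $(2,0,1)$ | $c'_{1\to2}=1$ | $(2,1,0)$ |
| $z$ | $(0,4,0)$ | $c_{2\to3}=1$ | $(0,3,1)$ | $c'_{2\to1}=1$ | $(1,3,0)$ |

The truthful winner is $a^*$. The state with contract $c$ in which everyone ranks $b$ first is an IR deviation from the truthful state, and $b$ is efficient and fully covered.

The only receiver at $b$ is agent 3, who is indifferent among $b$, $x$ and $z$, so (P1) fails. Both $x$ and $z$ are binding, so (P2) fails. They have no common donor, so (P3) fails. Nevertheless, coalition $\{1,2\}$ can switch to $c'$. All three agents then strictly prefer $b$ to every other alternative, and both members gain. This deviation does not even require strategic voting.

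### A.2 Idle Coalition Members

Kavner also describes a coalition as the set of agents who actually alter a promise or vote strategically. Excluding idle members in this way leaves the set of SNE unchanged. In the proof of Theorem 1 every member gains strictly, so idle members can be reclassified as outsiders. The strict inequalities also leave room to choose $c'\ne c$, so some member remains.

We do allow idle members in Lemma 2, where the equilibrium is reached from the truthful state by the coalition $\mathcal N$. There every agent is at least as well off as in the truthful state, and some agent is better off.

## B Complete Proofs

### B.1 Proofs of the Lemmas

**Proof of Lemma 1.** Write $\mu_k=\mu_k^T(Q)$. After any deviation by $S$, an outsider $k$ has
$$U'_k(a)=w_k^T(a)+\sum_{i\in S}c'_{i\to k}(a)\ge w_k^T(a).$$
If $k$'s truthful ballot is $Q_k$, then $U'_k(x)\ge U'_k(a)$ for all $a\in L_k(Q)$. Hence $U'_k(x)\ge\mu_k$.

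For the converse, note that $L_k(Q)$ is the final segment of $Q_k$ beginning at $x$. We can therefore choose $v_k:\mathcal A\to\mathbb R$, strictly decreasing along $Q_k$, such that

- $\mu_k<v_k(a)\le\mu_k+\epsilon$ for $a\in L_k(Q)$, and
- $v_k(a)>\max\{\mu_k+\epsilon,\ \max_{a'}w_k^T(a')\}$ for $a\notin L_k(Q)$.

In particular $v_k\ge w_k^T$. Let the members withdraw all their promises, and let one member promise $v_k(a)-w_k^T(a)$ to each $k\in T$ at each $a$. Then $U'_k=v_k$, so $k$'s truthful ballot is $Q_k$ and $U'_k(x)\le\mu_k+\epsilon$. The members cast their ballots from $Q$. ∎

**Proof of Lemma 2.**

*Step 1: Individual rationality.* Let $x^*=f(P^*)$. The ballots in $P^*$ are truthful for $u$, so $\max_{a\in L_k(P^*)}u_k(a)=u_k(x^*)$. Inequality (3) becomes $\sum_k\min\{y_k,u_k(x^*)\}\ge\sum_ku_k(x^*)$. This forces $y_k\ge u_k(x^*)$ for all $k$.

*Step 2: A sufficient condition for SNE.* Consider a state with payoff vector $y$ whose contract satisfies $\mathrm{out}_k(a)\le(u_k(a)-y_k)^+$ for all $k$ and $a$. For any $T$ and $k\in T$,
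$$w_k^T(a)\ge u_k(a)-\mathrm{out}_k(a)\ge\min\{y_k,u_k(a)\}.$$
Thus $\mu_k^T(Q)$ is at least the $k$th summand of (3). For $i\notin T$, the payoff $y_i$ is at least the $i$th summand. So (3) implies (1), and the state is an SNE.

*Step 3: Construction.* If $x^*$ is efficient, Step 1 and $y(\mathcal N)=SW(x^*)$ give $y_k=u_k(x^*)$ for all $k$. Step 2 then applies to the truthful state.

Otherwise, fix $a\in X$. Give each agent the excess $(u_k(a)-y_k)^+$ and the deficit $(y_k-u_k(a))^+$. Total excess minus total deficit equals $SW(a)-SW^*\le0$. Hence each agent with an excess can pay all of it to agents with deficits, with nobody receiving more than their deficit. Match payers and receivers greedily. Each payment exhausts an excess or a deficit, so this takes $O(n)$ operations. Make no promises at alternatives outside $X$.

The resulting contract is netted, meets the bound in Step 2, and has $U_k(a)\le y_k$ on $X$. At an efficient alternative these inequalities are equalities, since both sides sum to $SW^*$. So $(P,c,\mathcal N)$ is an SNE with payoff vector $y$ whenever $f(P)$ is efficient. By Step 1 and $y(\mathcal N)>SW(x^*)$, it is an IR deviation from the truthful state. ∎

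**Proof of Lemma 4.** Let $\Delta=\{p\in\mathbb R^n_{\ge0}:\sum_kp_k=1\}$. We use the lemma of Knaster, Kuratowski and Mazurkiewicz [1929] in the following form: if $C_1,\dots,C_n\subseteq\Delta$ are closed and every $p\in\Delta$ lies in some $C_k$ with $p_k>0$, then $\bigcap_kC_k\ne\emptyset$.

*Step 1: Parametrizing the boundary.* Choose $H>\max_{k,a}u_k(a)$ and put $K=n^2H$. The set $F$ is closed, is preserved by increasing coordinates, and contains $H\mathbf1$. Every $y\in F$ satisfies, for any $x\in X$,
$$y_k\ge SW(x)-\sum_{j\ne k}M_j(x)\ge-(n-1)H.$$
We may therefore define, for $p\in\Delta$,
$$t(p)=\min\{t\in\mathbb R:t\mathbf1-Kp\in F\},\qquad y(p)=t(p)\mathbf1-Kp.$$
Since $F$ is preserved by increasing coordinates, $|t(p)-t(p')|\le K\|p-p'\|_\infty$. Thus $y(p)$ is continuous in $p$.

Some coordinate has $p_j\ge1/n$, so
$$t(p)=y_j(p)+Kp_j\ge-(n-1)H+nH=H.$$
Consequently, $p_k=0$ implies $y_k(p)\ge H$.

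*Step 2: The covering.* Define
$$C_k=\bigcup_{x\in X}\{p\in\Delta:h_x(y(p))=0\text{ and }y_k(p)\le u_k(x)\}.$$
Each $C_k$ is a finite union of closed sets.

Fix $p$ and write $y=y(p)$. For every $\epsilon>0$, the vector $y-\epsilon\mathbf1$ lies outside $F$. As $X$ is finite, a single $x\in X$ has $h_x(y-\epsilon\mathbf1)<0$ along a sequence $\epsilon\downarrow0$. Continuity and $y\in F$ give $h_x(y)=0$.

Suppose $y_k>u_k(x)$ for every $k$. Since $M_k(x)\ge u_k(x)$, all small $\epsilon$ would then satisfy $\min\{y_k-\epsilon,M_k(x)\}\ge u_k(x)$ for every $k$. This gives $h_x(y-\epsilon\mathbf1)\ge0$, a contradiction. Hence some $k$ has $y_k\le u_k(x)<H$. For this $k$ we have $p\in C_k$, and $p_k>0$ by Step 1.

*Step 3: Conclusion.* By the covering lemma, some $p$ lies in every $C_k$. Take $y=y(p)$, and let $x_k$ witness that $p\in C_k$. ∎

### B.2 Proofs of the Corollary and Propositions

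Payments within $T=\mathcal N\setminus S$ cancel when the $w_k^T$ are summed, so
$$SW(a)-\sum_{k\in T}w_k^T(a)=\sum_{i\in S}\Bigl(u_i(a)+\sum_{k\in T}c_{k\to i}(a)\Bigr).\tag{5}$$

**Proof of Corollary 1.**

*Necessity.* Let $(P,c,S_0)$ be an SNE. We have already seen that its winner is efficient. Fix $i$, and choose $Q$ in which $i$ ranks $a^*$ first and everyone else ranks it last. Then $f(Q)=a^*$ and $L_k(Q)=\{a^*\}$ for $k\ne i$. Applying (1) and (5) with $S=\{i\}$ gives the lower bound. The upper bound follows from (2) with $Q=P$.

*Sufficiency.* We verify (1). If $f(Q)\ne a^*$, then $L_k(Q)=\mathcal A$ for all $k$. The upper bounds give $\mu_k^T(Q)\ge y_k$, so the left side of (1) is at least $y(\mathcal N)=SW^*$. If $f(Q)=a^*$, then $\mu_k^T(Q)\ge w_k^T(a^*)$. By (5) and the lower bounds,
$$SW(a^*)-\sum_{k\in T}\mu_k^T(Q)\le\sum_{i\in S}\bigl(u_i(a^*)+\mathrm{in}_i(a^*)\bigr)\le y(S).\qquad∎$$

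**Proof of Proposition 1.** Minimize $y(\mathcal N)$ subject to
$$z_{kx}\le y_k,\qquad z_{kx}\le M_k(x),\qquad\sum_{j}z_{jx}\ge SW(x)\qquad(k\in\mathcal N,\ x\in X).$$
The projection of the feasible region onto $y$ is $F$. By the proof of Theorem 2, the optimal value is $SW^*$. So every optimal $y$ is secure.

For Algorithm 1, let $y^t$ be the vector after $a_t$ is processed. The gap $g$ is always exhausted, because $\sum_k(u_k(a_t)-y_k^{t-1})^+\ge SW(a_t)-y^{t-1}(\mathcal N)$. Induction gives
$$y^t(\mathcal N)=\max_{s\le t}SW(a_s),\qquad y_k^t\le\max_{s\le t}u_k(a_s).$$
A ladder rule has no arc from $a_t$ to $a_s$ for $s\le t$, so $y_k^t\le M_k(a_t)$. Coordinates never decrease, so the output satisfies $y\ge y^t$. Therefore $h_{a_t}(y)\ge y^t(\mathcal N)-SW(a_t)\ge0$ for every $t$. Thus $y\in F$ and $y(\mathcal N)=SW^*$, so $y$ is secure. Each round takes $O(n)$ operations. ∎

**Proof of Proposition 2.** Ladder rules have acyclic graphs and are stable by Theorem 2. Now let $f$ be anonymous and stable. Then $G_f$ has no cycle of length at most $n$, and in particular none of length two.

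*Part 1.* Take a profile in which agents 1 and 2 cast opposite rankings, and call its winner $a^*$. Every $a\ne a^*$ is above $a^*$ on one of these two ballots, so $a^*\to a$. Hence there is no arc $a\to a^*$, which is the claim.

*Part 2.* No arc enters $a^*$, so every simple cycle has length at most $m-1\le n$. Thus $G_f$ is acyclic.

*Part 3.* Suppose $x\ne a^*$ wins although some agent does not rank it first. Moving $x$ to the bottom of that ballot preserves all first choices, so $x$ still wins. This contradicts part 1. Thus $x\ne a^*$ wins only if everyone ranks it first, and unanimity gives the converse.

*Part 4.* Suppose no such profile exists, and choose distinct $b,d\ne a^*$. Let agent 1's ballot begin $d\succ b\succ a^*$, and let all other ballots begin $b\succ a^*$. By part 1 the winner is $b$ or $a^*$. Everyone ranks $b$ above $a^*$, so the winner is $b$, which gives $b\to d$. Exchanging the roles of $b$ and $d$ gives $d\to b$, a cycle of length two. ∎

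**Proof of Proposition 3.**

*Step 1: SNE payoffs satisfy (4).* Let $(P,c,S_0)$ be an SNE with payoff vector $y$. Efficiency gives $y(\mathcal N)=SW^*$, and (2) with $Q=P$ gives $y_k\le\max_au_k(a)$.

Suppose $S$ carries $x$. The case $S=\emptyset$ is trivial. Otherwise, take a witnessing profile and move $x$ to the bottom of every ballot outside $S$. First choices are unchanged, so the new profile $Q$ elects $x$ and has $L_k(Q)=\{x\}$ for $k\notin S$. Now (1) and (5) give $y(S)\ge\sum_{i\in S}u_i(x)$.

*Step 2: Solutions of (4) are secure.* Fix $Q$ with winner $x$. Let $S$ consist of the agents who rank $x$ first in $Q$, together with those for whom $y_k<u_k(x)$. Then $S$ carries $x$.

For $k\in S$, the $k$th summand of (3) equals $y_k$. Indeed, either $L_k(Q)=\mathcal A$ and $y_k\le\max_au_k(a)$, or $y_k<u_k(x)$. For $k\notin S$, the summand is at least $u_k(x)$. The sum is therefore at least
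$$y(S)+\sum_{k\notin S}u_k(x)\ge SW(x).$$
By Lemma 2, $y$ is an IR-SNE payoff vector. Since every IR-SNE is an SNE, the three sets coincide.

*Step 3: Computation.* For an anonymous rule, $S$ carries $x\in X$ exactly when $|S|\ge q(x)$. For each $x$ and each size $s\ge q(x)$, it suffices to test the $s$ agents with the smallest values of $y_i-u_i(x)$. A violated constraint of (4) can thus be found by sorting. Nonemptiness of a rational polyhedron is decidable in polynomial time if its inequalities have polynomial encoding length and can be separated in polynomial time [Grötschel et al., 1988]. Applying this to (4) completes the proof. ∎
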